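# A few points can make t-SNE draw anything, provably

Claude

*Autonomous unpublished manuscript*

**Abstract.** A t-SNE plot of $n$ points is usually taken to reflect those $n$ points. We prove that in high dimension it can be dictated by a bounded number of others. Suppose some location is closer to nearly every data point than that point's nearest neighbor is. Then, at any fixed perplexity and for any picture, inserting a number of points independent of $n$ near this location forces every near-minimizer of the t-SNE loss to display the picture. For affinely independent data one can also prescribe which point goes where. Under Gaussian noise, the phenomenon has a sharp threshold at dimension $(8.158\ldots)\log n$.

## 1 Introduction

Bergam, Snoeck and Verma (2025) asked what a t-SNE plot (van der Maaten & Hinton, 2008) allows one to conclude about its input. They showed that inputs with very different cluster separation can have the same plots. Their construction alters every distance but no affinity, so the plots still reflect the true neighborhoods.

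They also reported a more troubling experiment: one *poison point*, placed at the mean of a high-dimensional mixture, makes its clusters disappear. They proved a version of this for one pair of datasets at perplexity $1$, where each point attends only to its nearest neighbors.

This leaves open how much of a plot a few inserted points can control when the data are left untouched. We show that they can control essentially all of it.

1. **Forgery of visualizations.** Call a location a *hub* if it would become the nearest neighbor of nearly every data point. For every large dataset with a hub and every picture, a bounded number of poison points forces all near-optimal plots to show that picture (Theorem 4). Thus one Gaussian can be displayed as ten clusters in chosen positions, and a well-separated mixture as a uniform disc. We also prove that a single poison point forces a rotationally symmetric plot, at every fixed perplexity above $1$ (Theorem 5).

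2. **Resistance to forgery.** The influence of poison points on any dataset is bounded by a simple rank statistic (Theorem 7). For data with Gaussian noise, the two results meet at an explicit dimension. Above it, $O(1)$ points can force any picture. Below it, a small power of $n$ points cannot (Theorem 8).

Our theorems concern near-minimizers of the exact t-SNE loss. They do not say which local minimum gradient descent finds.

## 2 Related Work

### 2.1 Guarantees and Large-Sample Analysis

Linderman & Steinerberger (2019), Arora et al. (2018) and Cai & Ma (2022) analyze how early exaggeration displays well-separated clusters. Large-sample limits of the loss are studied by Zhang & Steinerberger (2021), Auffinger & Fletcher (2023), Murray & Pickarski (2024) and Calder et al. (2026). The functional in Theorem 5 is a mean-field energy of the kind used in the first two of these. The last two study the near scale invariance of the loss, which we must overcome in Lemma 12.

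### 2.2 Failure Modes and Attacks

The closest work is Bergam et al. (2025). Their Theorem 5 and Lemma 6 realize every stationary output from a near-simplex input, with the adversary choosing all distances. Their Theorem 7 is the perplexity-one result mentioned above. We borrow their poison point, their use of shift invariance (see also Lee & Verleysen, 2011), and the idea of certifying a layout by matching input and output affinities.

Li & Mossel (2026) prove that optimal plots collapse for certain nearly equidistant inputs. Haridas & Murray (2026) construct misleading critical points from symmetries. Chari & Pachter (2023) fit data to arbitrary shapes, using a loss designed for that purpose. None of these results prescribes the t-SNE optimum of a given dataset.

Hubs are a familiar high-dimensional effect (Radovanović et al., 2010), and K. Li et al. (2025) observe that they damage t-SNE plots. Planted hubs have been used to attack retrieval systems (Zhang et al., 2024), including hubs at centroids (H. Li et al., 2026). Those attacks aim to enter neighbor lists. Our task is to turn this access into control of a nonconvex global layout.

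## 3 Preliminaries

Logarithms are natural, plots are planar, and datasets may contain duplicates. The perplexity $\rho>1$ is fixed.

For scores $s\in\mathbb R^M$ with $M>\rho$, let $G_\beta(s)$ be the probability vector proportional to $(e^{\beta s_j})_j$, and let $G_\infty(s)$ be uniform on the maximizers of $s$. For nonconstant $s$, the entropy $H(G_\beta(s))$ is continuous and strictly decreasing in $\beta$.

If $s$ has at least $\rho$ maximizers, put $S(s)=G_\infty(s)$. Otherwise put $S(s)=G_\beta(s)$ for the unique $\beta\in(0,\infty)$ giving entropy $\log\rho$. This is the perplexity calibration used by Bergam et al. It is unchanged by shifting $s$ or scaling it by a positive number.

Write $w(u)=(1+\|u\|^2)^{-1}$ and $\ell=-\log w$. For an $N$-point dataset $X$ and a plot $Y$, define
$$
P_{\cdot|i}=S\big((-\|x_i-x_j\|^2)_{j\ne i}\big),\qquad P_{ij}=\frac{P_{j|i}+P_{i|j}}{2N},
$$
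$$
Q_{ij}=\frac{w(y_i-y_j)}{Z},\qquad Z=\sum_{i\ne j}w(y_i-y_j).
$$
Up to a term independent of $Y$, the t-SNE loss $\mathrm{KL}(P\|Q)$ equals
$$
K_X(Y)=-\frac1N\sum_{i\ne j}P_{j|i}\log Q_{ij}
=\frac1N\sum_{i\ne j}P_{j|i}\,\ell(y_i-y_j)+\log Z. \tag{1}
$$

**Definition 1.** A plot $Y$ is *$\delta$-optimal* for $X$ if $K_X(Y)\le\inf K_X+\delta$.

Proofs are given in the appendices.

## 4 Forgery of Visualizations

We need only one assumption on the data.

**Definition 2.** Let $X=\{x_1,\dots,x_n\}\subset\mathbb R^D$. A location $x_0\in\mathbb R^D$ *captures* $x_i$ if $\|x_i-x_0\|<\|x_i-x_j\|$ for all $j\in[n]\setminus\{i\}$. It is a *hub* if it captures all but at most $n/\log^2n$ points.

For example, if all squared interpoint distances lie in $[1,3/2]$, the mean $\bar x$ is a hub, because
$$
\|x_i-\bar x\|^2=\frac1n\sum_j\|x_i-x_j\|^2-\frac1{2n^2}\sum_{j,l}\|x_j-x_l\|^2<1.
$$

Hubs also coexist with pronounced clusters. Let $x_i=\mu_i+\xi_i$, with independent standard Gaussian noise $\xi_i$, deterministic signals satisfying $\|\mu_i\|^2\le(1-\theta)D$ for a fixed $\theta>0$, and $D/\log n\to\infty$. With high probability, uniformly in $i\ne j$,
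$$
\|x_i\|^2=\|\mu_i\|^2+(1+o(1))D,\qquad
\|x_i-x_j\|^2=\|\mu_i-\mu_j\|^2+(2+o(1))D. \tag{2}
$$
So the origin is a hub.

### 4.1 Same Input, Any Output

**Definition 3.** A *picture* is a list $t_1,\dots,t_n\in[0,1]^2$. A plot *$\epsilon$-shows* it if some similarity $\Phi$ of the plane satisfies $\|\Phi(y_i)-t_i\|\le\epsilon$ for all but at most $\epsilon n$ indices $i\in[n]$.

**Theorem 4.** *For every $\rho>1$ and $\epsilon\in(0,1)$ there are $\delta>0$ and $n_0$ with the following property. Let $X$ be any dataset of $n\ge n_0$ points, in any dimension, with a hub $x_0$. Let $(t_i)$ be any picture.*

*(a) Every neighborhood of $x_0$ contains a set $V$ of $O(\rho^3\epsilon^{-12})$ points such that every $\delta$-optimal plot of $X\cup V$ $\epsilon$-shows one fixed reordering of $(t_i)$.*

*(b) If $X$ is affinely independent, then $O(\rho\epsilon^{-2})$ points suffice and no reordering is needed.*

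*The implied constants are absolute. In both cases the loss attains its minimum.*

Neither the number of poison points nor the tolerance $\delta$ depends on $n$, the dimension, or the data. Affine independence is generic when $D\ge n-1$. In that case the adversary can invent clusters with any membership, or interleave true classes at will. If $x_0$ is the mean, the attack changes the scatter matrix used by PCA arbitrarily little.

The proof has three steps.

First, place the poison points at $x_0+\lambda T^\top v_h$, where $T$ is a linear map and $\lambda\to0$. They merge in space, but the perplexity calibration magnifies their differences. The affinities of a captured point converge to
$$
S\big((\langle T(x_i-x_0),v_h\rangle)_h\big),
$$
and its affinities to the other data vanish.

Second, use these affinities to cut the data into $k$ pieces, of masses $\pi_a$, joined by weak links of total weight $A_{ab}$. To leading order, the loss depends on the distances $d_{ab}$ between pieces through
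$$
\sum_{a<b}\Big(A_{ab}\log d_{ab}^2+\text{const}\cdot\frac{\pi_a\pi_b}{d_{ab}^2}\Big).
$$
If $A_{ab}$ is proportional to $\pi_a\pi_b/\|\tau_a-\tau_b\|^2$, a scaled copy of the sites $\tau_1,\dots,\tau_k$ minimizes every summand at once.

Third, produce these link weights. Under affine independence this is linear algebra. In general there are far too few parameters to control individual points. We show instead that any dataset with a hub has a projection whose directions are nearly uniform. We then design a finite set of vectors $v_h$ that realizes any prescribed pattern of weak links on such a projection.

### 4.2 One Point, a Round Output

One poison point is already enough to remove separate blobs from the plot. For a probability measure $\mu$ on the plane, let
$$
J(\mu)=\int\ell\,d\mu+\log\iint w(y-y')\,d\mu(y)\,d\mu(y').
$$

**Theorem 5.** *Fix $\rho>1$ and $\gamma>0$. Consider datasets $X$ of $n\to\infty$ distinct points, and locations $x_0$, such that*
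$$
\|x_i-x_j\|^2\ge\|x_i-x_0\|^2+\gamma\operatorname{diam}(X)^2\qquad(i\ne j\in[n]).
$$
*Take $o(1)$-optimal plots of $X\cup\{x_0\}$, translated so that $y_0=0$. Their empirical measures are tight. Every limit minimizes $J$ and is invariant under rotations about the origin.*

The functional $J$ involves neither the data nor the perplexity. By (2), the theorem applies to high-dimensional Gaussian mixtures, the setting of the experiment of Bergam et al.

## 5 Resistance to Forgery

A hub ranks first in nearly every neighbor list. We now show that poison has little effect when no location ranks well in many lists.

**Definition 6.** Let $r_i(z)=1+\#\{j\ne i:\|x_j-x_i\|\le\|z-x_i\|\}$. The *best mean reciprocal rank* of $X$ is
$$
R(X)=\sup_{z\in\mathbb R^D}\frac1n\sum_{i=1}^n\frac1{r_i(z)}.
$$
An $N$-point plot is *tame* if $Q_{ij}\ge N^{-8}$ for all $i\ne j$.

Tameness is a mild restriction: any plot can be made tame at a cost of $N^{-2}$ in loss (Lemma 9).

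**Theorem 7.** *Let $X\subset\mathbb R^D$ have $n\ge\rho+2$ points, and let $V$ be any set of $1\le m\le n$ points. For an absolute constant $C$, put*
$$
\Delta=C(\log n)^{3/2}\sqrt{mR(X)}.
$$
*Every tame $\delta$-optimal plot of $X\cup V$ restricts to a $(\delta+\Delta)$-optimal plot of $X$. Every tame $\delta$-optimal plot of $X$ extends to a $(\delta+\Delta)$-optimal plot of $X\cup V$. Moreover,*
$$
R(X)\le 5^D(1+\log n)/n.
$$

Thus every dataset of dimension at most $\frac12\log n$ resists a small power of $n$ poison points. Under Gaussian noise we can locate the transition exactly. Let $\varphi=(1+\sqrt5)/2$ and
$$
d_*=\frac{2}{\log\varphi+2-\sqrt5}=8.158\ldots
$$

**Theorem 8.** *Let $x_i=\mu_i+\xi_i\in\mathbb R^D$, where the $\xi_i$ are independent standard Gaussians and the $\mu_i$ are deterministic with $\max_i\|\mu_i\|=o(\sqrt D)$. For each $\theta\in(0,1)$ there is $\alpha>0$ such that the following hold with probability tending to one.*

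*(a) If $D\ge(1+\theta)d_*\log n$, the origin is a hub, so Theorem 4 applies.*

*(b) If $D\le(1-\theta)d_*\log n$, there is a single $n^{-\alpha}$-optimal plot of $X$ that extends to an $n^{-\alpha}$-optimal plot of $X\cup V$ for every $V$ with $|V|\le n^\alpha$.*

Part (b) rules out the conclusion of Theorem 4, even with $n^\alpha$ poison points. Indeed, for small $\epsilon$, one plot cannot show both two equal clumps and three equal clumps at corners of the square.

## 6 Discussion

For data with a hub, a good value of the t-SNE loss certifies nothing about the coarse picture unless one can trust the input down to a bounded number of points. The cause is the normalization of the affinities, which limits how much affinity a point gives but not how much it receives. By the proof of Theorem 7, inserted points that receive very little affinity have little effect. This suggests inspecting the sums $\sum_iP_{j|i}$ before interpreting a plot.

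We have not optimized $\delta$, $n_0$ or the number of poison points. The main question left open is whether the poison can also be designed so that gradient descent from a standard initialization provably finds the prescribed picture.

## A Appendix: Forgery of Visualizations

### A.1 Reduction to a Bipartite Energy

**Lemma 9.** *Let $N\ge3$, and let $Y'$ be a plot of a subset $I\subseteq[N]$ with $|I|\ge2$. There is a tame plot $Y$ of $[N]$ with $Q_{ij}(Y)\ge Q_{ij}(Y')/(1+N^{-2})$ for distinct $i,j\in I$.*

*Proof.* Let $Z'$ be the normalizer of $Y'$, and put $L=N^2/\sqrt{Z'}$. Place each missing point at distance at least $L$ from all other points. In each coordinate, shorten to $L$ every gap between consecutive values that exceeds $L$.

No distance increases, and any distance that changes remains at least $L$. Hence $Z\le Z'+N^2/L^2=(1+N^{-2})Z'$, which gives the comparison. The squared diameter is at most $2N^2L^2$, so $Q_{ij}\ge1/(2Z'+4N^6)\ge N^{-8}$. ∎

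**Lemma 10.** *Let $x_0$ capture $x_i$, let $T$ be linear, and let $v_1,\dots,v_m$ be vectors in its target space, with $m>\rho$. Suppose the scores $s_h=\langle T(x_i-x_0),v_h\rangle$ are maximized only by copies of one vector. As $\lambda\downarrow0$, the row $P_{\cdot|i}$ of $X\cup\{x_0+\lambda T^\top v_h:h\in[m]\}$ converges to $S(s)$ on the new points and to zero on $X$.*

*Proof.* After a shift and scaling, the score of a point $x$ is
$$
\frac{\|x_i-x_0\|^2-\|x_i-x\|^2}{2\lambda}.
$$
This is $s_h+O(\lambda)$ for the $h$-th new point, and it tends to $-\infty$ for the other data points.

If the top vector has at least $\rho$ copies, the row is eventually uniform on them. Otherwise $H(G_\beta(s))$ crosses $\log\rho$ strictly at some $\beta_0\in(0,\infty)$. The Gibbs vectors converge locally uniformly in $\beta\in(0,\infty)$. So the calibrated parameter converges to $\beta_0$, and the row converges too. ∎

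Given probability vectors $p_i\in\mathbb R^m$ indexed by a set $I$, consider plots with data positions $(y_i)_{i\in I}$ and poison positions $z_1,\dots,z_m$. Define
$$
E=\frac1{|I|}\sum_{i\in I}\sum_hp_{ih}\,\ell(y_i-z_h)+\log W,\qquad W=\frac{Z}{|I|^2},
$$
where $Z$ is the normalizer of all $|I|+m$ points. We call the first term the *attraction*. Note that
$$
E+2\log|I|=-\frac1{|I|}\sum_{i,h}p_{ih}\log Q_{ih}. \tag{3}
$$

**Lemma 11.** *Fix $m$ and $\delta>0$, and let $n$ be large. Suppose $|X|=n$, $|V|=m$, and $I\subseteq[n]$ has $|I|\ge n-2n/\log^2n$. Suppose the affinities of $X\cup V$ satisfy $P_{h|i}\ge(1-1/n)p_{ih}$ for $i\in I$ and $h\in V$. Then every $\delta$-optimal plot of $X\cup V$ restricts to a plot of $I\cup V$ with $E\le\inf E+2\delta$.*

*Proof.* Let $N=n+m$. The probability weights $P_{j|i}/N$ in (1) dominate $(1-\xi)p_{ih}/|I|$, where $\xi=O(\log^{-2}n)$. All terms $-\log Q_{ij}$ are nonnegative, and deleting points increases the remaining $Q_{ij}$. So any plot $Y$ and its restriction $Y'$ satisfy
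$$
K_{X\cup V}(Y)\ge(1-\xi)\big(E(Y')+2\log|I|\big). \tag{4}
$$
The leftover weight is $\xi$, so Lemma 9 and (3) give
$$
\inf K_{X\cup V}\le(1-\xi)\big(\inf E+2\log|I|+N^{-2}\big)+8\xi\log N.
$$
Subtract, and use $\xi\log N\to0$. ∎

### A.2 Weak Links Determine the Layout

In this subsection $I=[n]$. Dilating a plot by a large factor raises the attraction and lowers $\log W$ by almost equal amounts. The next lemma shows that, in the plane, the attraction wins.

**Lemma 12.** *For every $m$ and $C$ there is $w_0>0$ such that, for all large $n$ and all rows $p_i$, the bound $E\le C$ implies $W\ge w_0$.*

*Proof.* It suffices to show that $E\to\infty$ along any sequence with $n\to\infty$ and $W\to0$. Put $f_i=\max_hw(y_i-z_h)/W$. Then $f_i\le n^2$ and $E\ge-\frac1n\sum_i\log f_i$.

Let $\theta(t)$ be the fraction of indices with $f_i\ge t$. The corresponding points lie in $m$ discs of radius $r=(tW)^{-1/2}$. For an integer $j\ge0$, cover these discs by $m4^{j+1}$ squares of side $r2^{-j}$. By Cauchy–Schwarz, at least
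$$
N_j=\frac{\theta(t)^2n^2}{m4^{j+1}}-n
$$
ordered pairs of distinct indices share a square. If $4^j\le r^2$, each such pair has $w\ge u_j:=4^j/(3r^2)$.

Let $M\ge1$ be an integer with $4^{M-1}tW\le1$. Integrating the number of pairs with $w\ge u$ over the disjoint intervals $(u_j/4,u_j]$ gives $n^2W\ge\sum_{j<M}4^{j-1}tWN_j$. Therefore
$$
\theta(t)^2\le\frac{16m}{M}\Big(\frac1t+\frac{4^M}{n}\Big). \tag{5}
$$
For $M=1$ this holds for all $t>0$, since $\theta(t)=0$ when $tW>1$. It yields
$$
\frac1n\sum_i\log^+f_i=\int_1^{n^2}\theta(t)\,\frac{dt}t=O(\sqrt m).
$$
For each fixed $t>0$ and $M$, (5) eventually applies. Hence $\theta(t)\to0$ for every $t>0$. The average negative part of $\log f_i$ therefore diverges, and $E\to\infty$. ∎

Now take partitions $[n]=C_1\sqcup\dots\sqcup C_k$ and $[m]=V_1\sqcup\dots\sqcup V_k$. Put
$$
\pi_a=\frac{|C_a|}n,\qquad
A_{ab}=\frac1n\Big(\sum_{i\in C_a}p_i(V_b)+\sum_{i\in C_b}p_i(V_a)\Big)\quad(a<b).
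$$

**Lemma 13.** *Fix $m\ge k\ge2$, numbers $\gamma,\epsilon>0$, and distinct $\tau_1,\dots,\tau_k\in\mathbb R^2$. There is $\eta_0>0$ such that the following holds for $0<\eta\le\eta_0$ and $n\ge1/\eta_0$. Suppose that:*

1. *for each $a$, every $i\in C_a$ has $p_i(V_a)\ge2/3$;*
2. *for each $a$, at least $\gamma n$ indices $i\in C_a$ have $\min_{h\in V_a}p_{ih}\ge\gamma$;*
3. *for each $a<b$, $|A_{ab}-\eta B_{ab}|\le\eta^2$, where $B_{ab}=\pi_a\pi_b/\|\tau_a-\tau_b\|^2$.*

*If $E\le\inf E+\eta^2$, then some similarity $\Phi$ satisfies $\|\Phi(y_i)-\tau_{a(i)}\|\le\epsilon$ for all but $\epsilon n$ indices, where $i\in C_{a(i)}$.*

*Proof.* We prove that the conclusion eventually holds along any sequence with $\eta\to0$ and $n\to\infty$. Constants depend only on the fixed quantities. We use
$$
\ell(u+v)\le\ell(u)+\ell(v)+\log2. \tag{6}
$$

*Step 1: each poison group stays together.* The collapsed plot gives $\inf E\le o(1)$. By Lemma 12, $W\ge w_0$, so the attraction is $O(1)$. By condition 2, some $i\in C_a$ has $\ell(y_i-z_h)=O(1)$ for all $h\in V_a$. Thus the points $z_h$, $h\in V_a$, lie within $O(1)$ of one of them, which we call $\zeta_a$. Condition 1 and (6) give
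$$
\frac1n\sum_i\ell(y_i-\zeta_{a(i)})=O(1). \tag{7}
$$

*Step 2: removing stragglers.* Keep the $z_h$ fixed, and replace $(y_i)$ by a minimizer $(y_i')$ of $E$. One exists because the attraction is coercive and a pair of poison points bounds $W$ below. The new plot still has $E\le\inf E+\eta^2$, hence $W\ge w_0$.

For $i\in C_a$, moving $y_i'$ to $\zeta_a$ increases $Z$ by at most $2(n+m)$, and so increases $\log W$ by $O(1/n)$. Minimality gives
$$
\sum_hp_{ih}\big[\ell(y_i'-z_h)-\ell(\zeta_a-z_h)\big]\le O(1).
$$
By (6), the bracket is at least $\ell(y_i'-\zeta_a)-O(1)$ for $h\in V_a$. For other $h$ it is at least $-\ell(y_i'-\zeta_a)-\log2$. Condition 1 now gives $\frac13\ell(y_i'-\zeta_a)\le O(1)$. So every piece $C_a\cup V_a$ has bounded diameter in the new plot.

*Step 3: translating the pieces.* Write $W=W_0+W_\times$, where $W_0$ counts pairs within pieces. Since $\pi_a\ge\gamma$, Step 2 shows that $W_0$ lies between two positive constants. When the pieces are translated separately, the only part of $E$ that changes is
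$$
F=(\text{attraction between pieces})+\log(1+W_\times/W_0).
$$
For any placement in which all center distances $d_{ab}$ tend to infinity,
$$
F=\sum_{a<b}A_{ab}\log d_{ab}^2+(1+o(1))\sum_{a<b}\frac{2\pi_a\pi_b}{W_0d_{ab}^2}+o(\eta). \tag{8}
$$
As a competitor, place the centers at $\Lambda\tau_a$, where $\Lambda^2=2/(\eta W_0)$. This gives $F=O(\eta\log(1/\eta))$. Our near-minimizer therefore has $W_\times\to0$. So its distances $d_{ab}=\|\zeta_a-\zeta_b\|$ diverge, and (8) applies to it too.

Put $u_{ab}=\Lambda^2\|\tau_a-\tau_b\|^2/d_{ab}^2$. Subtracting the two instances of (8) and dividing by $\eta$ gives
$$
\sum_{a<b}B_{ab}\big[(1+o(1))u_{ab}-1-(1+o(1))\log u_{ab}\big]\le o(1).
$$
Each bracket is at least $-o(1)$, and the $B_{ab}$ lie between positive constants. So each bracket tends to zero, which forces $u_{ab}\to1$.

A finite configuration is determined up to isometry by its distances. By compactness, there are similarities $\Phi$ of ratio $1/\Lambda$ with $\Phi(\zeta_a)\to\tau_a$. Finally, (7) and Markov's inequality show that only an $O(1/\log\Lambda)$ fraction of the *original* $y_i$ lie farther than $\epsilon\Lambda/2$ from $\zeta_{a(i)}$. ∎

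### A.3 Poison Set Construction

Let $g$ be a standard Gaussian in $\mathbb R^k$, and let $\mathcal C_a$ be the event that $g_a$ is its largest coordinate. Given vectors $v_1,\dots,v_m\in\mathbb R^k$, put $p(g)=S((\langle g,v_h\rangle)_h)$.

**Lemma 14.** *For $k\ge3$ there are $\rho<m\le\lceil\rho^3\rceil k^4$ and $\gamma>0$, depending only on $k$ and $\rho$, with the following property. Given positive numbers $(B_{ab})_{a<b}$ and any sufficiently small $\eta>0$, there are vectors $v_1,\dots,v_m$ and a partition $(V_a)$ of $[m]$ such that:*

1. *$p(g)(V_a)\ge2/3$ almost surely on $\mathcal C_a$;*
2. *with probability at least $2\gamma$, the event $\mathcal C_a$ occurs and $\min_{h\in V_a}p_h(g)\ge\gamma$;*
3. *$\bar A_{ab}:=\mathbb E\big[\mathbf 1_{\mathcal C_a}\,p(g)(V_b)+\mathbf 1_{\mathcal C_b}\,p(g)(V_a)\big]=\eta B_{ab}$ for all $a<b$.*

*Proof.* Put $q=\lceil\rho^3\rceil$ and $\sigma=\sqrt\eta<1/10$. Take parameters $s_{ab}\in[1/2,1]$ for $a<b$. Let $U$ consist of the following vectors, of which there are at most $k^3$:

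- the zero vector;
- $e_a+\frac34e_b$ for $a\ne b$;
- $\frac34(e_a+e_b+e_c)$ for $a<b<c$;
- $u_{aa}=\frac32e_a$ for each $a$, and $u_{ab}=s_{ab}(e_a+e_b)$ for $a<b$.

Group $V_a$ consists of the vectors $e_a+\sigma u$ for $u\in U$. Those with $u=u_{ab}$, $b\ge a$, appear once and are called *single*. All others appear $q$ times and are called *repeated*.

Almost surely, distinct vectors have distinct scores. The top vector is $e_a+\sigma u$, where $a$ maximizes $g_a$ and $u$ maximizes $\langle g,u\rangle$. If it is repeated, $p(g)$ is uniform on its copies. If it is single, then $\beta$ is finite, the entropy is $\log\rho$, and the top entry is at least $1/\rho$. In that case, by compactness, the second largest entry is at least some $\kappa=\kappa(\rho,m)>0$.

*Property 1.* We may assume the top vector is single and lies in $V_a$. Each entry belonging to a repeated vector is at most $1/q$. So these entries have total mass at most $\log\rho/\log q\le1/3$.

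A single vector $e_c+\sigma u$ with $c\ne a$ scores less than $e_a+\sigma u$, which is repeated. This correspondence is injective. Hence the mass outside $V_a$ is at most the total mass of repeated vectors, and so at most $1/3$.

*Property 2.* Suppose $\|g-e_a\|_\infty\le1/100$. Every $u\in U$ has $\|u\|_1\le9/4$. It follows that the top vector is $e_a+\sigma u_{aa}$, that every other vector trails it by at least $2\sigma/5$, and that every vector of $V_a$ trails it by at most $8\sigma/5$.

The bound on the second entry gives $e^{-2\beta\sigma/5}\ge\kappa$. So every entry in $V_a$ is at least $\kappa^4/\rho$. This proves property 2 with $\gamma$ independent of $\sigma$ and $s$.

*Each single vector links at most one pair of groups.* Suppose the top vector is $e_a+\sigma u_{ab}$ with $b\ge a$. Comparison with $0\in U$ gives $\langle g,u_{ab}\rangle>0$, hence $g_a>0$. For $c\notin\{a,b\}$ we claim
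$$
g_c\le\tfrac23g_a.
$$
If $b=a$, this follows by comparison with $e_a+\frac34e_c$. If $b>a$, comparison with $\frac34(e_a+e_b+e_c)$ gives $g_c\le(g_a+g_b)/3\le2g_a/3$.

The $q$ copies of $e_a$ trail the top by at most $2\sigma g_a$, and their total mass is at most $1/3$. Thus $(q/\rho)e^{-2\beta\sigma g_a}\le1/3$, which implies $\beta g_a\ge1/(2\sigma)$. Every vector in $V_c$ trails the top by at least $g_a-g_c\ge g_a/3$. Therefore
$$
p(g)(V_c)\le me^{-1/(6\sigma)}\qquad(c\notin\{a,b\}). \tag{9}
$$

*Property 3.* Fix $a<b$. If $s_{ab}=1/2$, then almost surely $e_a+\sigma u_{ab}$ is not on top. Otherwise we would have $g_a>0$ and $\langle g,u_{ab}\rangle\le g_a<\langle g,u_{aa}\rangle$. So (9) covers every nonzero contribution to $\bar A_{ab}$, and
$$
\bar A_{ab}\le me^{-1/(6\sigma)}.
$$

If $s_{ab}=1$, consider the event
$$
\|g-e_a-e_b\|_\infty\le1/100,\qquad 0<g_a-g_b<\sigma/5.
$$
Its probability is at least $c_k\sigma$ for some $c_k>0$. On it, $u_{ab}$ outscores every other member of $U$ by more than $1/5$. The top vector is therefore $e_a+\sigma u_{ab}$, and the runner-up is $e_b+\sigma u_{ab}\in V_b$. Hence $\bar A_{ab}\ge c_k\kappa\sigma$.

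Both estimates are uniform in the other parameters. For small $\sigma$, the function $\bar A_{ab}(s)-\sigma^2B_{ab}$ is thus negative on the face $s_{ab}=1/2$ and positive on the face $s_{ab}=1$. It is continuous by dominated convergence, since at each $s$ the row $p(g)$ is continuous in $s$ for almost every $g$.

The Poincaré–Miranda theorem says that a continuous map from a box in $\mathbb R^d$ to $\mathbb R^d$ has a zero if each coordinate function has opposite signs on the corresponding pair of faces. This gives the required $s$. ∎

The next lemma supplies the Gaussian input. It combines the random projection principle of Diaconis & Freedman (1984) with a packing argument.

**Lemma 15.** *Let $X$ have $n$ points and a hub $x_0$, with $n$ large. There are a set $I$ of at least $n-2n/\log^2n$ captured indices and a random linear map $T:\mathbb R^D\to\mathbb R^k$ with the following properties. For $i\in I$, $T(x_i-x_0)$ is a positive multiple of a standard Gaussian $g_i$. For every measurable $f:\mathbb R^k\to[0,1]$,*
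$$
\operatorname{Var}\Big(\frac1{|I|}\sum_{i\in I}f(g_i)\Big)=O\big((\log n)^{-1/2}\big).
$$

*Proof.* For captured $x_i$ and $x_j$, the side $x_ix_j$ is the strictly longest side of the triangle $x_0x_ix_j$. So the unit vectors $u_i=(x_i-x_0)/\|x_i-x_0\|$ are well defined and at mutual distance at least $1$. By packing, there are at most $3^D$ of them, so $D>r:=\lfloor\frac14\log n\rfloor$.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the average of $u_iu_i^\top$. They sum to one. Let $\Pi$ project onto the orthogonal complement of the first $r$ eigenvectors. The average of $\langle\Pi u_i,\Pi u_j\rangle^2$ over all pairs equals $\sum_{l>r}\lambda_l^2\le1/r$.

The vectors with $\|\Pi u_i\|\le1/4$ have $1/2$-separated projections in an $r$-dimensional unit ball. There are at most $5^r\le\sqrt n$ of them. Let $I$ index the rest, and put $\hat u_i=\Pi u_i/\|\Pi u_i\|$. The average of $|\langle\hat u_i,\hat u_j\rangle|$ over $I^2$ is then $O(r^{-1/2})$.

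Take $T=\Gamma\Pi$ and $g_i=\Gamma\hat u_i$, where $\Gamma$ has independent standard Gaussian entries. The Hermite expansion of $f$ gives $|\operatorname{Cov}(f(g_i),f(g_j))|\le|\langle\hat u_i,\hat u_j\rangle|\operatorname{Var}f(g)$. Averaging finishes the proof. ∎

### A.4 Omitted Proofs

**Proof of Theorem 4.** Divide $[0,1]^2$ into $L^2$ equal squares, where $L=\lceil5/\epsilon\rceil$. Each has diameter at most $\epsilon/3$.

*(a)* Let $k=\lceil4L^2/\epsilon\rceil$. List the $t_i$ square by square, and cut the list into $k$ consecutive blocks whose sizes differ by at most one. At most $L^2$ blocks meet more than one square. These contain at most $\epsilon n/4+L^2$ points.

Fix $k$ distinct interior points in each square. Let $\tau_a$ be the $a$-th point of a square met by block $a$. The $\tau_a$ are distinct. For given $\epsilon$ there are finitely many possible lists $(\tau_a)$, so all constants below can be chosen uniformly over pictures.

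Take $m$ and $\gamma$ from Lemma 14, and then $\eta_0$ from Lemma 13 with accuracy $\epsilon/4$. Fix $\eta\le\eta_0$ small enough for Lemma 14 with $B_{ab}=k^{-2}\|\tau_a-\tau_b\|^{-2}$, and take the resulting vectors $v_h$.

Take $I$ and $T$ from Lemma 15. Put $p_i=p(g_i)$, and let $C_a$ consist of the $i\in I$ for which coordinate $a$ of $g_i$ is largest. Apply Chebyshev's inequality to the indicators of the events $\mathcal C_a$ and to the functions in properties 2 and 3 of Lemma 14. For large $n$, we obtain a realization of $T$ for which:

- distinct vectors $v_h$ have distinct scores against each $g_i$;
- $\pi_a=1/k+o(1)$ for every $a$;
- the three conditions of Lemma 13 hold on $I$.

The required size of $n$ depends only on $\rho$ and $\epsilon$.

Set $V=\{x_0+\lambda T^\top v_h\}$. By Lemma 10, the hypothesis of Lemma 11 holds for all small $\lambda$. Put $\delta=\eta^2/2$. By Lemmas 11 and 13, every $\delta$-optimal plot admits a similarity taking $y_i$ within $\epsilon/4$ of $\tau_{a(i)}$, for all but $\epsilon n/4$ indices in $I$.

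Reorder the picture so that, apart from $o(n)$ indices, $C_a$ is matched to block $a$. There are at most $\epsilon n/2+o(n)$ exceptional indices in total. All others have error at most $\epsilon/4+\epsilon/3$. Finally, $m\le\lceil\rho^3\rceil k^4=O(\rho^3\epsilon^{-12})$.

*(b)* By affine independence, deleting at most one captured index leaves a set $I$ on which the vectors $x_i-x_0$ are linearly independent.

Call a square heavy if it contains $t_i$ for at least $\epsilon n/(4L^2)$ indices of $I$. Split the indices of each heavy square into two nearly equal classes, and give them two distinct fixed interior points of that square as sites. Add the remaining indices of $I$, at most $\epsilon n/4$ in number, to the first class. This defines classes $C_a$ and distinct sites $\tau_a$, with $2\le k\le2L^2$. Again there are finitely many possible lists of sites.

Give each group $V_a$ exactly $q=\lfloor\rho\rfloor+1$ members. For $i\in C_a$, set
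$$
p_{ih}=\frac{\eta\,\pi_b}{2q\|\tau_a-\tau_b\|^2}\qquad(h\in V_b,\ b\ne a).
$$
Distribute the remaining mass on $V_a$ in proportions $(x,1,\dots,1)$. At $\eta=0$, the entropy exceeds $\log\rho$ for $x=1$ and is below $\log\rho$ for some $x=x_1(\rho)$. The same holds for small $\eta$, uniformly in the masses $\pi_b$. So some $x\in(1,x_1)$ gives entropy exactly $\log\rho$.

For small $\eta$, each row has a unique largest entry, and the conditions of Lemma 13 hold with $\gamma$ depending only on $\rho$ and $\epsilon$. Take $v_h=e_h\in\mathbb R^m$. By linear independence, choose $T$ with $T(x_i-x_0)=(\log p_{ih})_h$ for $i\in I$. Since $S((\log p_{ih})_h)=p_i$, Lemmas 10, 11 and 13 apply as before, with no reordering. Here $m=kq=O(\rho\epsilon^{-2})$.

*Attainment.* By Lemmas 11 and 12, $Z$ is bounded below on the set of $\delta$-optimal plots. So the first term on the right of (1) is bounded there. In both constructions some row has finite $\beta$, and hence is positive on every other point. The set of $\delta$-optimal plots is therefore compact modulo translation, and the minimum is attained. ∎

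**Proof of Theorem 5.** Let $d=\operatorname{diam}(X)$. In row $i$, the entry of $x_0$ is the unique largest, so it is at least $1/\rho$. Every other score trails by an amount in $[\gamma d^2,d^2]$. Since the entries sum to one, $e^{-\beta d^2}\le\rho/(n-1)$. Hence every other entry is at most $(\rho/(n-1))^\gamma$. The entropy is $\log\rho$, so these entries have total mass at most
$$
\frac{\log\rho}{\gamma\log((n-1)/\rho)}.
$$
Thus (4) holds with $I=[n]$, $m=1$ and $\xi=O(1/\log n)$.

Write $K=K_{X\cup\{x_0\}}$. Comparison with the collapsed plot gives $K(Y)\le2\log n+o(1)$, so $E\le O(1)$ by (4). Lemma 12 gives $W\ge w_0$. Hence the empirical measure $\mu_n$ of $y_1,\dots,y_n$ satisfies $\int\ell\,d\mu_n=O(1)$, which proves tightness.

Since $W=\iint w\,d\mu_n\,d\mu_n+O(1/n)$, equation (1) gives
$$
K(Y)-2\log n\ge(1-\xi)\int\ell\,d\mu_n+\log W=J(\mu_n)-o(1).
$$
Conversely, let $\nu$ be compactly supported. Uniformly bounded plots with $y_0=0$ and empirical measures tending to $\nu$ have $K-2\log n\to J(\nu)$. Conditioning on large discs shows that such measures approach $\inf J$. By lower semicontinuity, every limit $\mu$ of $\mu_n$ minimizes $J$.

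The kernel $w(u)=\int_0^\infty e^{-s}e^{-s\|u\|^2}ds$ is strictly positive definite on finite signed measures. If a rotation changed $\mu$, averaging $\mu$ with its rotation would preserve $\int\ell\,d\mu$ and strictly decrease $\iint w\,d\mu\,d\mu$. This contradicts minimality. ∎

## B Appendix: Resistance to Forgery

### B.1 Omitted Proofs

**Proof of Theorem 7.** *Step 1: one row.* Fix $i$. Let $p$ be its clean row, and let $p'$ be its poisoned row, with parameter $\beta'$. For $z\in V$, at least $r_i(z)$ entries of $p'$ are at least as large as the entry of $z$. So the total poison mass $\omega$ satisfies
$$
\omega\le\Omega_i:=\sum_{z\in V}\frac1{r_i(z)}.
$$
Note that $\Omega_i\ge1/n$. We claim that
$$
\|p-p'\|_1=O\big(\sqrt{\Omega_i\log n}\big). \tag{10}
$$

We may assume $\Omega_i<1$. Let $p''$ be $p'$ conditioned on $X$. Then $p''=G_{\beta'}(s)$, where $s$ is the clean score vector, and $\|p'-p''\|_1=2\omega$. The chain rule for entropy gives
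$$
|H(p')-H(p'')|\le\omega\log(e/\omega)+\omega\log n\le\Omega_i\log(en^2).
$$

The value $H(p)=\max\{\log\rho,H(G_\infty(s))\}$ lies between $H(p')$ and $H(p'')$. To see this, consider two cases.

- If $\beta'<\infty$, then $H(p')=\log\rho$ and $H(p'')\ge H(G_\infty(s))$.
- If $\beta'=\infty$, then $H(p')\ge\log\rho$ and $H(p'')=H(G_\infty(s))$.

Hence $|H(p)-H(p'')|\le\Omega_i\log(en^2)$.

For $\beta_1\le\beta_2$, the mean score under $G_{\beta_2}(s)$ is at least that under $G_{\beta_1}(s)$. Consequently
$$
\mathrm{KL}\big(G_{\beta_2}(s)\,\|\,G_{\beta_1}(s)\big)\le H(G_{\beta_1}(s))-H(G_{\beta_2}(s)).
$$
Applying this and Pinsker's inequality to $p$ and $p''$ proves (10).

*Step 2: the loss.* The average of $\Omega_i$ is at most $mR(X)$. Also $m/n\le\sqrt{mR(X)}$. By (10) and Jensen's inequality, the clean and poisoned weights in (1) differ by $O(\sqrt{mR(X)\log n})$ in $\ell_1$. So whenever $-\log Q_{ij}=O(\log n)$ for all pairs, the two weighted sums differ by at most $\Delta/4$, for a suitable $C$.

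Restriction increases the remaining $Q_{ij}$. Thus every tame plot $Y$ of $X\cup V$ satisfies
$$
K_X(Y|_X)\le K_{X\cup V}(Y)+\Delta/3. \tag{11}
$$

Conversely, let $Y$ be a tame plot of $X$ with normalizer $Z$. Put $N=n+m$ and $L=N^4/\sqrt Z$, so that $\operatorname{diam}(Y)\le L$. Form $Y^+$ by placing the poison points at $y_1+2jLe_1$ for $j\in[m]$. All new distances lie in $[L,3NL]$. The normalizer grows by a factor of at most $1+N^{-6}$, and every output affinity is at least $1/(20N^{10})$. Hence
$$
K_{X\cup V}(Y^+)\le K_X(Y)+\Delta/3. \tag{12}
$$
By Lemma 9, (11) and (12), the two infima differ by at most $\Delta/3+n^{-2}\le2\Delta/3$. Both assertions about near-optimal plots follow.

*Step 3: low dimension.* We use the cone argument of Stone (1977). Fix $z$. A $1/2$-net of the unit sphere divides the data into at most $5^D$ classes, within which directions from $z$ differ by at most $60^\circ$. Points equal to $z$ may go in any class.

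Within a class, $\|x_j-z\|\le\|x_i-z\|$ implies $\|x_j-x_i\|\le\|x_i-z\|$. So the $r$-th closest point of a class has $r_i(z)\ge r$. Summing the harmonic series gives the bound on $R(X)$. ∎

**Proof of Theorem 8.** Let $\xi$ be a standard Gaussian in $\mathbb R^D$, and let $\|x\|^2=aD$. Rotate $x$ to $(\sqrt a,\dots,\sqrt a)$. For $(a,b)$ near $(1,1)$, Cramér's theorem gives, as $D\to\infty$,
$$
\Pr\big(\|\xi-x\|^2\le bD\big)=e^{-D(\mathcal I(a,b)+o(1))},
$$
where
$$
\mathcal I(a,b)=\sup_{t\ge0}\Big[-tb+\tfrac12\log(1+2t)+\frac{at}{1+2t}\Big].
$$
The probability is nonincreasing in $\|x\|$ by Anderson's inequality, and $\mathcal I$ is continuous near $(1,1)$. At $(1,1)$ the optimum has $1+2t=\varphi$, so
$$
\mathcal I(1,1)=\tfrac12\big(\log\varphi-\varphi^{-3}\big)=1/d_*.
$$
Below, $c>0$ depends only on $\theta$ and may decrease from line to line.

*(a)* Choose a small $\zeta>0$ with $(1+\theta)d_*\,\mathcal I(1-\zeta,1+2\zeta)>1$. Call $i$ good if $\|\xi_i\|^2\in[(1-\zeta)D,(1+\zeta)D]$ and $\|\xi_j-\xi_i\|^2>(1+2\zeta)D$ for all $j\ne i$.

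Chi-square concentration and a union bound show that $i$ fails to be good with probability at most $n^{-c}$. By Markov's inequality, with high probability at most $n/\log^2n$ indices fail. The signals change norms and distances by $o(\sqrt D)$, so the origin captures every good point.

*(b)* We show that $R(X)\le n^{-c}$ with high probability. For $D\le\frac12\log n$ this follows from Theorem 7, so assume $D>\frac12\log n$.

Choose a small $\zeta>0$ with $(1-\theta)d_*\,\mathcal I(1+\zeta,1-2\zeta)<1$. Condition on $\xi_i$ with $\|\xi_i\|^2\le(1+\zeta)D$. The number of $j\ne i$ with $\|\xi_j-\xi_i\|^2\le(1-2\zeta)D$ is then binomial, with mean at least a fixed positive power of $n$. By Chernoff's and Markov's inequalities, with high probability all but $n^{1-c}$ indices $i$ have at least $n^c$ such neighbors. For these indices and every $z$,
$$
\|z-\xi_i\|^2>(1-\zeta)D\quad\Longrightarrow\quad r_i(z)\ge n^c,
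$$
again because the signals have norm $o(\sqrt D)$.

Every ball of squared radius $(1-\zeta)D$ has Gaussian measure at most that of the centered ball, which is at most $n^{-c}$. Balls have VC dimension $D+1=O(\log n)$. By the Vapnik–Chervonenkis inequality, with high probability every such ball contains at most an $n^{-c}+n^{-1/3}$ fraction of the $\xi_i$. Combining these bounds and decreasing $c$ gives $R(X)\le n^{-c}$.

By Lemma 9, $X$ has a tame $2n^{-2}$-optimal plot. For $|V|\le n^{c/4}$, Theorem 7 extends this plot with excess loss $O((\log n)^{3/2}n^{-3c/8})$. Taking $\alpha=c/4$ completes the proof. ∎
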